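\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\title{\bf The Sample Complexity of Temporal-Difference Learning with Linear Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Gradient temporal-difference (TD) methods and their distributional versions store $O(d)$ numbers for $d$ features, while least-squares TD (LSTD) stores $d^2$. We determine what this saving costs in samples when the feature covariance has a polynomial condition number $d^{\alpha}$. Every learner with nearly linear memory needs $d^{\Omega(\sqrt\alpha)}$ transitions on problems that LSTD solves with $O(d)$. The bound is unconditional and allows any update rule and any function approximator, including neural networks. It holds on-policy, with Gaussian features and an exactly linear value function. It applies to value estimation, to value distributions in the Cram\'er distance, and to control. A gradient TD algorithm with $O(d\log d)$ bits uses $d^{O(\sqrt\alpha)}$ transitions, so the optimal exponent is $\Theta(\sqrt\alpha)$.
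\end{abstract}

\section{Introduction}

In reinforcement learning (RL) an agent must predict and improve its long-term reward from observed transitions. The basic prediction target is the value function of a policy, which solves the Bellman equation
$$V(s)=\E[\,r+\gamma V(s')\mid s\,].$$
When states are described by $d$ features, there are two classical ways to solve this equation from samples. Temporal-difference (TD) learning keeps one weight vector \citep{tsitsiklis1997}. Least-squares TD (LSTD) keeps a $d\times d$ matrix \citep{bradtke1996}.

Gradient TD was designed to keep the linear cost of TD while remaining stable off-policy \citep{sutton2008,sutton2009}. It was extended to smooth nonlinear approximators by \citet{maei2009} and to control by \citet{maei2010}. Following the distributional approach of \citet{bellemare2017}, \citet{qu2018} developed distributional GTD2, TDC and Greedy-GQ, again with a cost per step that is linear in the number of parameters.

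Finite-sample bounds for such methods deteriorate with the condition number $\kappa$ of the features \citep{liu2015,peng2025}. LSTD is invariant under linear changes of the features and has no such dependence. Several algorithms try to approach its data efficiency at a lower cost \citep{geramifard2006,pan2017}. This raises a question about the whole family: how many samples does the best possible algorithm with linear memory need?

The question is difficult even for $\gamma=0$, where it concerns linear regression. Over finite fields, \citet{raz2016} proved that small memory forces exponentially many samples. For real isotropic features and accuracy $\epsilon$, \citet{sharan2019} proved a lower bound of order $d\log\log(1/\epsilon)$, recently improved to $d\log(1/\epsilon)$ \citep{openai2026}. \citet{dagan2019} showed that one pass over about $d$ equations needs quadratic memory. For noiseless parameter recovery with polynomially bounded $\kappa$, \citet{sharan2019} conjectured that subquadratic memory requires $d\cdot\mathrm{poly}(\kappa)$ samples. Stronger tradeoffs are known for convex optimization and feasibility \citep{marsden2022,blanchard2024}. There, an oracle can withhold information until it receives a suitable query. A TD learner sees every feature vector in full.

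\textbf{Contributions.} We answer the question for all polynomial condition numbers $\kappa=d^\alpha$, up to an absolute constant in the exponent.
\begin{itemize}
\item Our main result is that any learner with nearly linear memory needs $d^{\Omega(\sqrt\alpha)}$ transitions (Theorem~\ref{thm:lower}). To our knowledge, it is the first lower bound for arbitrary learners on i.i.d.\ linear data whose exponent is unbounded over polynomial condition numbers.
\item With fewer transitions, the learner does asymptotically no better than one that ignores the state. This holds for values, for value distributions and for control (Corollary~\ref{cor:rl}).
\item The lower bound is tight. Combining known tools from space-bounded computation gives a gradient TD method with $O(d\log d)$ bits and $d^{O(\sqrt\alpha)}$ transitions, also off-policy and for the distributional objective (Theorem~\ref{thm:upper}).
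\end{itemize}
Remarks: Nearly linear means $d^{1+\varepsilon}$ bits, where $\varepsilon>0$ depends on $\alpha$ and is very small. The results are asymptotic in $d$ and the constants are not optimized. The algorithm serves to show tightness and is not proposed for practical use.

\section{Problem setting and preliminaries}

We consider a Markov decision process (MDP) with discount factor $\gamma\in[0,1)$. The learner receives i.i.d.\ transitions $(s,a,r,s')$ and observes states through features in $\R^d$. For a function $f$ of the state, $\|f\|$ is its $L^2$ norm under the sampling distribution.

\subsection{Distributional Bellman equation and Cram\'er distance}

The return $Z(s)$ of a policy has the same law as $r+\gamma Z(s')$, and its mean is $V(s)$. Let $F(s,z)$ be its distribution function. We assess an estimate $\hat F$ with values in $[0,1]$ by the mean Cram\'er distance
$$\mathcal L(\hat F)=\int_{-\infty}^{\infty}\|\hat F(\cdot,z)-F(\cdot,z)\|^2\,dz .$$

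\subsection{Gradient TD}

With a linear approximator, a transition yields a triple $(\phi,\phi',y)$ and the TD error $\Delta_\theta=y+\theta^T(\phi'-\phi)$. Gradient TD minimizes
$$J(\theta)=\E[\Delta_\theta\phi]^T\,C^{-1}\,\E[\Delta_\theta\phi],\qquad C=\E[\phi\phi^T].$$
For values, $y$ is the reward and $\phi'$ is $\gamma$ times the next feature vector under the target policy. Then $J$ is the mean squared projected Bellman error.

For a model $F_\theta(s,z)=F_0(s,z)+\theta^T\phi(s,z)$, draw an atom $z$ uniformly and put $z'=(z-r)/\gamma$. Take $\phi=\phi(s,z)$, $\phi'=\phi(s',z')$ and $y=F_0(s',z')-F_0(s,z)$. Then $J$ is the distributional objective of \citet{qu2018} divided by the number of atoms.

\begin{assumption}\label{ass}
We have $d^{-\alpha}I\preceq C\preceq I$ with $\alpha\ge1$. For all $u$, both $\E(u^T\phi)^4$ and $\E(u^T\phi')^4$ are at most $d\,(u^TCu)^2$, and $\E y^4\le d$. Some $\theta^*$ satisfies $J(\theta^*)=0$ and $\theta^{*T}C\theta^*\le d$.
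\end{assumption}

\subsection{Learners with bounded memory}

\begin{definition}
An \emph{$S$-bit learner} has a memory state in a set of size $2^S$. Its next state is an arbitrary measurable function of the current state, the current transition, the time and a read-only random seed. Its output is determined by the final state and the seed.
\end{definition}

Computation within a step is unrestricted, and the output may be a nonlinear function of the features. Network weights, auxiliary weights, traces and replay buffers all count toward $S$.

\section{A lower bound for linear memory}

\subsection{The hard MDP}\label{sec:mdp}

Fix an integer $k\ge1$ and set
$$m=\lfloor d^{1/20}\rfloor,\qquad \delta=d^{-30k},\qquad \varepsilon=10^{-4}70^{-k},\qquad q_j=d^{70^j\varepsilon}.$$
Let $p_1=d$, $p_{j+1}=\lfloor p_j/(3q_j^{20})\rfloor$ and $n_j=\lfloor p_j/2\rfloor-p_{j+1}$. For $j\le k$, draw the following matrices independently. They are drawn once and hidden from the learner.
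\begin{itemize}
\item $A_j\in\R^{p_{j+1}\times n_j}$ has i.i.d.\ standard Gaussian entries.
\item $H_j=O_j\Lambda_jO_j^T$, where $O_j$ is a uniformly random $p_j\times p_j$ orthogonal matrix. The diagonal matrix $\Lambda_j$ has $\lfloor p_j/2\rfloor$ zeros. For each $i\le m^5$ it has a block of $\lfloor p_j/(2m^5)\rfloor$ entries equal to $\lambda_i=\sin^{-2}\frac{(2i-1)\pi}{2m^5}$. Any remaining entries equal $1$.
\end{itemize}
To generate a sample, start from $x_{k+1}\sim\N(0,\sigma^2I_{p_{k+1}})$. For $j=k,\dots,1$, draw fresh standard Gaussian vectors $g_j,g_j'$ and put
\begin{equation}\label{eq:layers}
y_j=\begin{pmatrix}g_j\\ A_jg_j+\delta x_{j+1}\end{pmatrix},\qquad
x_j=H_j^{1/2}g_j'+\delta\begin{pmatrix}y_j\\0\end{pmatrix}.
\end{equation}
We call the first operation a \emph{masking layer} and the second a \emph{spectral layer}. Together they form one \emph{level}. The vector $x_{k+1}$ enters $x_1$ through a fixed block of coordinates, with the factor $\delta^{2k}$. Let $e$ be the first coordinate vector of that block.

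The MDP uses $\sigma=1$. A state is its own feature vector,
$$\phi=x_1+\delta^{2k}\xi e,\qquad \xi\sim\N(0,1).$$
The actions are $a=\pm1$, the reward is $a\xi$, and the next state is an independent draw. The policy to be evaluated always plays $+1$.

Almost surely, \eqref{eq:layers} can be inverted linearly to recover the input of each layer. The sum of $\xi$ and the first coordinate of $x_{k+1}$ is therefore a linear function of $\phi$, and it is sufficient for $\xi$. So $V(\phi)=\E[\xi\mid\phi]$ is linear, with $\|V\|^2=1/2$. By linear invariance and Gaussian concentration, LSTD estimates $V$ to any fixed accuracy from $O(d)$ transitions.

\subsection{Main theorem}

\begin{theorem}\label{thm:lower}
Fix $k$ and let $d\to\infty$. With probability $1-o(1)$, the feature covariance of this MDP has condition number at most $d^{130k^2}$. Suppose a $d^{1+\varepsilon}$-bit learner reads at most $d^{k/50}$ transitions and outputs $f:\R^d\to[-1,1]$. Then for every fixed $h$ with $\E h(\xi)^2<\infty$,
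$$\operatorname{Cov}\big(f(\phi),h(\xi)\big)\to0\quad\text{in probability}.$$
The covariance is over a fresh state, given the MDP and the output.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. We add three comments.

(1). The proof removes the levels one at a time. Each removal turns a learner into a program for the remaining levels that makes polynomially fewer queries. Removing $k$ levels thus gains a factor $d^{\Omega(k)}$. The errors must remain small over $d^{\Theta(k)}$ steps, so each level needs a gap $\delta=d^{-\Theta(k)}$. This gives $\kappa=d^{\Theta(k^2)}$ and explains the square root.

(2). The two layers have different roles. By correlating features over many samples, a learner can approximate products of the covariance with vectors. The spectral layer makes almost all such products useless. A learner can also store combinations of samples and decode them later. The masking layer shows that only a few combinations survive in a small memory.

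(3). Recursion over hidden subspaces at separated scales appears in \citet{blanchard2024} for separation oracles. Reducing adaptive matrix-vector queries to a block Krylov space follows an idea of \citet{chewi2023}. The treatment of the masking layer is inspired by the density-restoring method in lifting theorems \citep{goos2017}. All the versions needed here are proved below.

\section{Value distributions and control}

Let $\mathcal L_0=\int\operatorname{Var}F(\phi,z)\,dz$ be the smallest Cram\'er error of a prediction that ignores the state. For fixed $\gamma$, it is a positive constant.

\begin{corollary}\label{cor:rl}
For a learner as in Theorem~\ref{thm:lower}, each of the following holds with probability $1-o(1)$.
\begin{enumerate}
\item A value estimate $\hat V$ has $\|\hat V-V\|\ge(1-o(1))\|V\|$.
\item A distribution estimate $\hat F$ has $\mathcal L(\hat F)\ge\mathcal L_0-o(1)$.
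\item A learned policy has expected return $o(1)$, whereas the optimum is $1/(\sqrt\pi(1-\gamma))$.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:cor}. Every action reveals $\xi$, so the choice of behavior policy is irrelevant. In particular, the corollary covers distributional GTD2, TDC and Greedy-GQ with any network that fits in $d^{1+\varepsilon}$ bits.

\section{Convergence analysis of a matching algorithm}

A whitening matrix has $d^2$ entries and cannot be stored. Algorithm~\ref{alg} defines one implicitly and recomputes its entries from fresh samples whenever they are needed. Randomly shifted rounding makes all recomputations agree, as in \citet{saks1999}. Exact linear algebra in linear space is known; see \citet{liu2025} and the references there.

\begin{algorithm}[h]
\caption{Gradient TD with an implicit preconditioner}\label{alg}
\begin{algorithmic}
\STATE Set $k=\lceil\sqrt\alpha\rceil$, $\Gamma=d^k$, $h=1/(20d\Gamma)$ and $C_j=C+\Gamma^{-j}I$.
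\STATE Store independent uniform $u_0,\dots,u_{k-1}\in\{0,d^{-3},\dots,1-d^{-3}\}$.
\STATE Define, without storing them, $B_0=I$ and, for $j<k$:
\STATE \quad $M_j=B_jC_{j+1}B_j^T$ and $\hat M_j=h\lfloor M_j/h+u_j\rfloor$, entrywise;
\STATE \quad $R_j$, the inverse Cholesky factor of $\hat M_j$, rounded down to $\frac1{100d}\mathbb Z$;
\STATE \quad $B_{j+1}=R_jB_j$.
\FOR{$t=1,2,\dots$}
\STATE Read two triples and multiply their features by $B_k$, obtaining $(x,x',y)$ and $(\bar x,\bar x',\bar y)$.
\STATE Set $\omega\leftarrow\omega+\eta\,(x-x')\,x^T\bar x\,\big(\bar y+\omega^T(\bar x'-\bar x)\big)$, with step size $\eta$.
\STATE Project $\omega$ onto the ball of radius $2\sqrt d$.
\ENDFOR
\STATE {\bfseries Output:} $\hat\theta=B_k^T\bar\omega$, where $\bar\omega$ is the average iterate.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Fix $\alpha$ and let $d$ be large. Under Assumption~\ref{ass}, Algorithm~\ref{alg} can be run with $O_\alpha(d\log d)$ bits and $d^{c\sqrt\alpha}$ transitions so that $J(\hat\theta)\le1/d$ with probability at least $0.9$. Here $c$ is an absolute constant.
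\end{theorem}

The proof is in Appendix~\ref{app:upper}. After dividing its features by $2d$, the MDP of Section~\ref{sec:mdp} satisfies Assumption~\ref{ass} with $\alpha=130k^2$, with probability $1-o(1)$. In that MDP, $J(\theta)=\|\theta^T\phi-V\|^2$. The two theorems therefore give the following.

\begin{corollary}
For $\alpha\ge130$, let $\beta(\alpha)$ be the infimum of all $\beta$ for which a learner with $d^{1+o(1)}$ bits and $d^\beta$ transitions achieves $J\le1/4$ with probability $0.9$ under Assumption~\ref{ass}, for all large $d$. Then
$$\tfrac1{50}\big\lfloor\sqrt{\alpha/130}\big\rfloor\le\beta(\alpha)\le c\sqrt\alpha .$$
\end{corollary}

\section{Conclusion and Future work}

With nearly linear memory, TD learning at condition number $d^\alpha$ takes $d^{\Theta(\sqrt\alpha)}$ transitions. Neither a distributional objective nor a nonlinear approximator can recover the data efficiency of LSTD. Our argument does not reach memory close to $d^2$, and it leaves a large gap between the constants in the two exponents. It would also be useful to match the upper bound with a simple algorithm that spends linear time on each transition.

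\begin{thebibliography}{99}\small
\bibitem[Bellemare et al.(2017)]{bellemare2017} M. Bellemare, W. Dabney, R. Munos. A distributional perspective on reinforcement learning. ICML, 2017.
\bibitem[Blanchard(2024)]{blanchard2024} M. Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. arXiv:2404.06720.
\bibitem[Bradtke and Barto(1996)]{bradtke1996} S. Bradtke, A. Barto. Linear least-squares algorithms for temporal difference learning. Machine Learning, 1996.
\bibitem[Chewi et al.(2023)]{chewi2023} S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. FOCS, 2023.
\bibitem[Dagan et al.(2019)]{dagan2019} Y. Dagan, G. Kur, O. Shamir. Space lower bounds for linear prediction in the streaming model. COLT, 2019.
\bibitem[Edelman(1988)]{edelman1988} A. Edelman. Eigenvalues and condition numbers of random matrices. SIAM J. Matrix Anal. Appl., 1988.
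\bibitem[Geramifard et al.(2006)]{geramifard2006} A. Geramifard, M. Bowling, R. Sutton. Incremental least-squares temporal difference learning. AAAI, 2006.
\bibitem[G\"o\"os et al.(2017)]{goos2017} M. G\"o\"os, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. FOCS, 2017.
\bibitem[Liu et al.(2015)]{liu2015} B. Liu, J. Liu, M. Ghavamzadeh, S. Mahadevan, M. Petrik. Finite-sample analysis of proximal gradient TD algorithms. UAI, 2015.
\bibitem[Liu et al.(2025)]{liu2025} Y. Liu, H.-A. Nguyen, J. Yang. Numerical linear algebra in linear space. arXiv:2507.02433.
\bibitem[Maei et al.(2009)]{maei2009} H. Maei, C. Szepesv\'ari, S. Bhatnagar, D. Precup, D. Silver, R. Sutton. Convergent temporal-difference learning with arbitrary smooth function approximation. NeurIPS, 2009.
\bibitem[Maei et al.(2010)]{maei2010} H. Maei, C. Szepesv\'ari, S. Bhatnagar, R. Sutton. Toward off-policy learning control with function approximation. ICML, 2010.
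\bibitem[Marsden et al.(2022)]{marsden2022} A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. COLT, 2022.
\bibitem[OpenAI(2026)]{openai2026} OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, 2026.
\bibitem[Pan et al.(2017)]{pan2017} Y. Pan, A. White, M. White. Accelerated gradient temporal difference learning. AAAI, 2017.
\bibitem[Peng et al.(2025)]{peng2025} Y. Peng, K. Jin, L. Zhang, Z. Zhang. A finite sample analysis of distributional TD learning with linear function approximation. arXiv:2502.14172.
\bibitem[Qu et al.(2018)]{qu2018} C. Qu, S. Mannor, H. Xu. Nonlinear distributional gradient temporal-difference learning. arXiv:1805.07732.
\bibitem[Raz(2016)]{raz2016} R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. FOCS, 2016.
\bibitem[Saks and Zhou(1999)]{saks1999} M. Saks, S. Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. J. Comput. Syst. Sci., 1999.
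\bibitem[Sharan et al.(2019)]{sharan2019} V. Sharan, A. Sidford, G. Valiant. Memory-sample tradeoffs for linear regression with small error. STOC, 2019.
\bibitem[Sutton et al.(2008)]{sutton2008} R. Sutton, C. Szepesv\'ari, H. Maei. A convergent $O(n)$ temporal-difference algorithm for off-policy learning with linear function approximation. NeurIPS, 2008.
\bibitem[Sutton et al.(2009)]{sutton2009} R. Sutton, H. Maei, D. Precup, S. Bhatnagar, D. Silver, C. Szepesv\'ari, E. Wiewiora. Fast gradient-descent methods for temporal-difference learning with linear function approximation. ICML, 2009.
\bibitem[Tsitsiklis and Van Roy(1997)]{tsitsiklis1997} J. Tsitsiklis, B. Van Roy. An analysis of temporal-difference learning with function approximation. IEEE Trans. Automatic Control, 1997.
\end{thebibliography}

\newpage
\appendix
\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\subsection{Conventions and query programs}

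Throughout, $k$ is fixed and $d$ is large. Constants in $O(\cdot)$ may depend on $k$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\Pi_E$ for the projection onto $E$. Put $\tau=d^{-130k^2}$. Letters used for the MDP in the main text are reused freely.

At level $j$ we write $p,q,n,H,A$ without the index, and $D=p_{j+1}$. The parameter choices give
$$d^{0.99}\le D\le n/q^{20},\qquad p/3\le n\le p\le d,\qquad q\le d^{10^{-4}}.$$
Since $q$ is a positive power of $d$, it exceeds every fixed power of $\log d$.

\paragraph{Conditioning.}
Call a covariance $\Sigma$ \emph{admissible} if $d^{-127k^2}I\preceq\Sigma\preceq d^2I$. For $\sigma\in\{1,d\}$, all covariances in \eqref{eq:layers} are admissible with probability $1-o(1)$, as we now check.

First, $\|H\|\le m^{10}$ and, with high probability, $\|A\|\le2\sqrt d$. These give the upper bounds. They also show that a masking layer multiplies the least eigenvalue by at least $\delta^2/(9d)$.

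Next, the range of $H$ is distributed as the column span of a Gaussian matrix. With probability $1-o(1)$, that matrix has norm at most $d$ and its bottom square block has least singular value at least $1/d$ \citep{edelman1988}. The smallest angle between the range of $H$ and $\R^{\lfloor p/2\rfloor}\times\{0\}$ then has sine at least $d^{-2}$. So a spectral layer multiplies the least eigenvalue by at least $\delta^2d^{-4}/2$. One level loses at most $d^{127k}$. This proves admissibility and the condition number claim of the theorem.

\paragraph{Programs.}
A \emph{program} has a finite memory and a read-only seed. At each step it chooses a vector $v$ as a function of its state, the time and the seed. It receives an independent sample from
$$\N(\Sigma v,\Sigma)$$
and updates its state. We call $v$ the \emph{tilt}. The query is \emph{plain} if $v=0$ and \emph{tilted} otherwise. The program outputs one bit. A run is \emph{$B$-legal} if all its tilts satisfy $v^T\Sigma v\le B$. We always have $1\le B\le d^{10k}$.

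Suppose a layer maps an inner covariance $\Sigma'$ to an outer covariance $\Sigma$. A program $\mathcal A'$ for $\Sigma'$ \emph{simulates} $\mathcal A$ with budgets $(B,B')$ if the two runs can be coupled as follows. With probability $1-o(1)$, either the run of $\mathcal A$ is not $B$-legal, or the run of $\mathcal A'$ is $B'$-legal and has the same output. The program $\mathcal A'$ may depend on the layer's matrix, but not on $\Sigma'$. The probability includes the draw of that matrix, and the $o(1)$ is uniform over $\mathcal A$ and admissible $\Sigma'$.

We fix the seed of $\mathcal A$ when constructing $\mathcal A'$. A simulator aborts if it would exceed its stated resources. All programs below have at most $d^{k/10}$ steps, so an error $O(d^{-k})$ per step is harmless.

\paragraph{Storing real vectors.}
Take a Gaussian vector with admissible covariance and polynomially bounded mean. Replace it by a uniform point of its cell in a grid of width $\tau$. This changes its law by at most $O(d\cdot\tau d^{64k^2})\le d^{-k}$ in total variation. The offset within the cell can be read from the seed. Thus we may treat such a vector as stored exactly, using $O(\log d)$ bits per coordinate. A tilt is stored by recording the state and time that produced it.

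\subsection{Removing a spectral layer}

The eigenvalues $\lambda_i$ are chosen so that a polynomial that is large at $0$ is large on average over them.

\begin{lemma}\label{lem:jensen}
Let $R=m^5$ and let $\pi$ be a polynomial of degree at most $N=m^2$ with $|\pi(0)|\ge1$. Then
$$\frac1R\sum_{i=1}^R\log_+|\pi(\lambda_i)|\ge\tfrac12\log|\pi(0)|-1 .$$
\end{lemma}

\begin{proof}
Let $\lambda(z)=-4z/(1-z)^2$. If $z_1,\dots,z_R$ are the roots of $z^R=-1$, then $\lambda_i=\lambda(z_i)$. Also $|1-z_i|\ge1/R$ and $\prod_i|1-z_i|=2$.

The function $h(z)=(1-z)^{2N}\pi(\lambda(z))$ is a polynomial of degree at most $2N$. Let $I$ be the mean of $\log|h|$ on the unit circle. Jensen's formula gives $I\ge\log|\pi(0)|$. Factoring $h$ gives $\log|h|\le I+2N$ on the circle.

Each set $\{\log|h|>t\}$ on the circle is a union of at most $2N$ arcs. The fraction of the $z_i$ in it is therefore at least its normalized length minus $2N/R$. Integrating over $t\in[t_0,I+2N]$, with $t_0=-2N\log R$, yields
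$$\frac1R\sum_i\max\{\log|h(z_i)|,t_0\}\ge I-\frac{2N}R(I+2N-t_0).$$
Finally, $\log_+|\pi(\lambda_i)|\ge\max\{\log|h(z_i)|,t_0\}-2N\log|1-z_i|$. The claim follows because $N^2\log R=o(R)$.
\end{proof}

\begin{lemma}\label{lem:krylov}
An algorithm with unlimited memory receives $m$ independent samples from $\N(0,H)$ and adaptively queries $Hv_1,\dots,Hv_m$. Let $V$ have as columns those $v_t$ with $v_t^THv_t\le B$. For $1\le r\le m$, the probability that $V$ has $r$ singular values at least $d^8\sqrt B$ is at most $e^{-rp}$.
\end{lemma}

\begin{proof}
Write the samples as $O\Lambda^{1/2}\xi_i'$, with standard Gaussian $\xi'_i$ independent of $O$. We reveal $O$ gradually, keeping a subspace $E$ on which it is known. Initially $E$ is the span of the $\Lambda^{1/2}\xi_i'$.

Given the past, $O$ is uniform among its extensions from $E$. Hence $O^T$ maps the component of $v_t$ orthogonal to $OE$ to a uniform direction in $E^\perp$. Generate this direction by projecting a fresh Gaussian vector $\xi_t$. Then add $O^Tv_t$ and $\Lambda O^Tv_t$ to $E$. In this coupling, every $O^Tv_t$ lies in the span of the vectors $\Lambda^l\xi_i$ and $\Lambda^{l+1/2}\xi'_i$ with $i,l\le m$.

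Suppose the event in the lemma occurs. Multiplying $O^TV$ by $r$ leading right singular vectors gives a matrix $Y$ with $\sigma_{\min}(Y)\ge d^8\sqrt B$ and $\operatorname{tr}(Y^T\Lambda Y)\le mB$. Let $Y_i$ be its block for $\lambda_i$ and $Y_0$ its block for the eigenvalue $0$. Since $\lambda_i\ge1$, we have $|Y_i|^2\le mB$ and $\sigma_{\min}(Y_0)\ge d^8\sqrt B/2$.

There are $m\times r$ polynomial matrices $Q,Q'$ of degree at most $m$ such that
$$Y_0=\Xi_0Q(0),\qquad Y_i=\Xi_i\begin{pmatrix}Q(\lambda_i)\\ \sqrt{\lambda_i}\,Q'(\lambda_i)\end{pmatrix}.$$
The $\Xi_i$ are independent standard Gaussian matrices. For $i\ge1$ they have size $n'\times2m$, where $n'=\lfloor p/(2R)\rfloor$ and $R=m^5$.

Except with probability $e^{-d^2/4}$, we have $\|\Xi_0\|\le d$. Let $U$ be an orthonormal basis of the column space of $Q(0)$, and put $\pi(\lambda)=\det(U^TQ(\lambda))/(mB)^{r/2}$. Then $\log|\pi(0)|\ge6.9\,r\log d$. Let $s_i$ be the product of the $r$ smallest singular values of $\Xi_i$. Comparing volumes in the formula for $Y_i$ gives $s_i|\pi(\lambda_i)|\le1$. By Lemma~\ref{lem:jensen},
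\begin{equation}\label{eq:small}
\sum_{i=1}^R\log_+(1/s_i)\ge3Rr\log d .
\end{equation}

Now $s_i^{-2}$ is at most the sum of the principal $r\times r$ minors of $(\Xi_i^T\Xi_i)^{-1}$. There are at most $(2m)^r$ of these. Each is the reciprocal of a product of $r$ independent $\chi^2$ variables with at least $n'-2m$ degrees of freedom. The moment of order $-n'/4$ of such a variable is at most $1$. Hence $\E\max\{1,s_i^{-n'/2}\}\le d^{rn'/4}$. By independence and Markov's inequality, \eqref{eq:small} has probability at most $d^{-5rn'R/4}\le d^{-rp/3}$.
\end{proof}

\begin{lemma}\label{lem:spectral}
Let $\mathcal A$ have $N$ steps and $S\le pq^{1/3}$ bits, and run on the output of a spectral layer. It has a simulator with budgets $(B,dB)$, at most $qn/2$ bits and at most $2qN$ queries. At most $q\lceil N/m\rceil$ of these are tilted. If $N\le m$, there is a simulator with $N$ queries, all plain.
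\end{lemma}

\begin{proof}
For an outer tilt $v$, let $v'$ be $\delta$ times its first $\lfloor p/2\rfloor$ coordinates. The answer has the law of
$$Hv+H^{1/2}g+\delta\binom z0,\qquad z\sim\N(\Sigma'v',\Sigma').$$
If $v$ is $B$-legal, then $v^THv\le B$ and $v'^T\Sigma'v'\le B$. The simulator knows $H$, so it only has to produce $z$.

\emph{Few new tilts.} Split time into windows of $m$ steps and let $r=\lceil q^{1/3}\rceil+1$. For a fixed $\Sigma'$ and starting state, a window can be run by an algorithm as in Lemma~\ref{lem:krylov}. Take a union bound over windows and starting states. With probability $1-o(1)$, in every window the matrix of legal tilts has fewer than $r$ singular values above $d^8\sqrt B$.

Put $\rho=d^8\sqrt{mB}$. Within a window, let $W$ have as columns the tilts declared new so far. Declare $v$ \emph{new} if $v^T(\rho^2I+WW^T)^{-1}v>1$. Each new tilt at least doubles $\det(I+W^TW/\rho^2)$. Legal tilts have norm $d^{O(1)}$, so this determinant is at most $e\,d^{O(r)}$. A window therefore has $O(r\log d)$ new tilts.

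After adding $v$ to $W$ if it is new, we can write $v=Wa+u$ with $|a|\le1$ and $|u|\le\rho$. Dropping $u'$ from the inner tilt costs at most $\delta d\rho\le d^{-k}$ in total variation.

\emph{Reusing one tilted answer.} When $w_i$ is declared new, query the inner tilt $2mw_i'$ and store the answer $X_i$. We maintain that, given the answers passed to $\mathcal A$, the $X_i$ are independent with laws $\N(\ell_i\Sigma'w_i',\Sigma')$. Initially $\ell_i=2m$.

Suppose $t\ge1$ vectors are stored and we need the tilt $\sum_ia_iw_i'$. Draw plain samples $z_1,\dots,z_t$ and put $c_i=\sqrt t\,a_i/\ell_i$. Set
$$z=\frac1{\sqrt t}\sum_i\Big(c_iX_i+\sqrt{1-c_i^2}\,z_i\Big),\qquad X_i\leftarrow\sqrt{1-c_i^2}\,X_i-c_iz_i .$$
By orthogonal invariance, $z$ has the required law and is independent of the updated $X_i$. Each $\ell_i^2$ decreases by $ta_i^2\le m$, so $|c_i|\le1$ throughout the window. We round $a$ to a fine grid so that $\ell_i^2$ can be stored, at negligible extra error. If $t=0$, one plain query suffices.

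The memory is $O(r\log d)\cdot(S+p\log d)\le qn/2$, and the query counts follow. If $N\le m$, apply Lemma~\ref{lem:krylov} once with $r=1$. With probability $1-o(1)$ all legal tilts have norm at most $\rho$, and all of them can be dropped.
\end{proof}

\subsection{Removing a masking layer}

A batch of $m$ plain samples from a masking layer has the form $(G,AG+Z)$. Here $G\in\R^{n\times m}$ is standard Gaussian and $Z\in\R^{D\times m}$ is small. The next lemma says that a short summary of the batch depends on only a few combinations of the rows and columns of $Z$.

Let $(F_o)_{o\in\mathcal O}$ be nonnegative measurable functions of $(G,Y)$ with sum $1$, where $|\mathcal O|\le e^{qn}$. With $\mathsf N$ a standard Gaussian $D\times m$ matrix, put
$$\psi_o(Z)=\E\big[F_o(G,AG+Z+\tau\mathsf N)\mid A\big].$$

\begin{lemma}\label{lem:lift}
Let $\zeta\le d^{-14}$.
\begin{enumerate}
\item[(a)] For each $A$ there is a randomized procedure of the following form. It reads $\Pi_PZ$, where $P=P(A)\subset\R^D$ has dimension at most $3q$. It then draws $K\subset\R^m$, of dimension at most $4q^2$, from a fixed list of at most $e^{m^3}$ subspaces. It reads $Z\Pi_K$ and outputs an element of $\mathcal O$. For each fixed $Z$ with $|Z|\le\zeta$, its output law is within $4d^{22}\zeta+e^{-d/2}$ of $\psi(Z)$ in $\ell^1$, except with probability $3e^{-3qn}$ over $A$.
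\item[(b)] If $|\mathcal O|=2$ and $|Z|\le\zeta$, then $|\psi(Z)-\psi(0)|_1\le d^{22}\zeta+e^{-d/2}$, except with probability $2e^{-n}$ over $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set $F_o=0$ outside $\{|G|\le d,\ |Y|\le d^3\}$. If $\|A\|\le d$ and $|Z|\le1$, this changes $\psi(Z)$ by at most $e^{-d}$ in $\ell^1$. The event $\|A\|>d$ has probability at most $e^{-d^2/4}$. We work with the truncated functions from now on. We repeatedly use that $Dq^{19}$ and $m^5$ are $o(n)$.

\paragraph{Step 1: labels.}
Choose $\Theta$ uniformly among the positive definite $m\times m$ matrices with entries in $d^{-3}\mathbb Z\cap[-d^7,d^7]$. There are at most $e^{m^3}$ of them. Let $\nu$ be the resulting mixture law of a $D\times m$ matrix with i.i.d.\ $\N(0,\Theta)$ rows, and put
$$\bar F_o(G)=e^{-qn}+\int F_o(G,Y)\,d\nu(Y).$$
Let $\mathcal K$ consist of the subspaces of $\R^m$ spanned by integer vectors of length at most $\tau^{-4}$, including $\{0\}$. It is closed under sums, and $|\mathcal K|\le e^{m^3}$.

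The \emph{label} $K(G,o)$ is the first $E\in\mathcal K$ that maximizes
$$e^{-n\dim E/(3q)}\;\E[\bar F_o\mid G\Pi_E].$$
Since $e^{-qn}\le\bar F_o\le2$, every label has dimension at most $4q^2$. Put $F_{o,K}=F_o\mathbf 1\{K(G,o)=K\}$. Define $\psi_{o,K}$ from $F_{o,K}$ as above, and let $p_K=\sum_o\psi_{o,K}$.

A \emph{system} consists of a subspace $K\in\mathcal K$, nonnegative functions $\tilde F_o$ with sum at most $1$ and the support above, and nonnegative functions $h_o(G)$ and $\ell_o(G\Pi_K)$. We require two properties.
\begin{itemize}
\item[(S1)] At each $G$, either $\tilde F_o(G,\cdot)=0$ or $h_o(G)\ge e^{-qn}+\int\tilde F_o(G,Y)\,d\nu(Y)$.
\item[(S2)] If $K\subset E\in\mathcal K$ and $\dim E\le\dim K+3q$, then $\E[h_o\mid G\Pi_E]\le e^n\ell_o$. The means $\mu_o=\E\ell_o$ satisfy $\mu_o\ge e^{-qn}$ and $\sum_o\mu_o\le2$.
\end{itemize}
Each label $K$ gives two systems.

The \emph{full system} has subspace $K$ and functions $F_{o,K}$, with $h_o=\bar F_o\mathbf 1\{K(G,o)=K\}$ and $\ell_o=\E[\bar F_o\mid G\Pi_K]$. To check (S2), note that label $K$ forces $\E[\bar F_o\mid G\Pi_E]\le e^n\ell_o$. This inequality depends only on $G\Pi_E$. Where it fails, $\E[h_o\mid G\Pi_E]=0$. Where it holds, use $h_o\le\bar F_o$.

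The \emph{marginal system} has subspace $\{0\}$ and the single function $\sum_oF_{o,K}$, with $h=\ell=2$.

\paragraph{Step 2: a moment bound.}
Fix a system, a point $Z$ with $|Z|\le3$, and a unit vector $w\perp K$. Write $\tilde\psi_o$ for the expectation of $\tilde F_o$, defined like $\psi_o$. Let $Y^\circ=(AG+Z+\tau\mathsf N)\Pi_{w^\perp}$. For $\eta\in\R^D$ define
$$c_o(\eta)=\E\Big[e^{i\eta^TAGw}\int\tilde F_o(G,Y^\circ+yw^T)e^{-i\eta^Ty}dy\ \Big|\ A\Big],\qquad \Psi(\eta)=\sum_o\frac{|c_o(\eta)|^2}{\mu_o}.$$
Fourier inversion gives
\begin{equation}\label{eq:fourier}
\tilde\psi_o(Z+xw^T)=(2\pi)^{-D}\int c_o(\eta)\,e^{i\eta^T(Zw+x)}e^{-\tau^2|\eta|^2/2}\,d\eta .
\end{equation}
Put $f_o(G,Y^\circ)=\int\tilde F_o(G,Y^\circ+yw^T)\,dy$. Then $\sum_of_o\le(2d^3)^D\le e^n$.

Take $r\le3q$ choices of a system, a point and a direction $w_j$, giving $\Psi_1,\dots,\Psi_r$. Let $|\eta_j|\le2\tau^{-2}$, and suppose $\bm\eta=[\eta_1,\dots,\eta_r]$ has least singular value at least $d^{2.5}$. We claim that
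\begin{equation}\label{eq:moment}
\E\prod_{j=1}^r\Psi_j(\eta_j)\le e^{O(rn)}d^{-rn}.
\end{equation}

Fix outputs $o_1,\dots,o_r$. Expand each $|c_{o_j}|^2$ using two independent copies $G_j,G_j'$, with independent noises. Index these $2r$ copies by $l$, and write $f_l,h_l,\ell_l,\mu_l,K_l,w_l$ for their data. Let $\mathbf G$ be the $n\times2rm$ matrix of all copies. Let $\mathbf G^\circ$ consist of the $M=2r(m-1)$ columns obtained from orthonormal bases of the spaces $w_l^\perp$. Let $\Delta$ have columns $(G_j-G_j')w_j$.

Given $\mathbf G$ and all the $Y_l^\circ$, the matrix $A$ is Gaussian. The conditional mean of the phase $\exp(i\langle A,\bm\eta\Delta^T\rangle)$ has modulus
$$\chi(\mathbf G)=\exp\Big(-\tfrac12\min_X\big(|\Delta\bm\eta^T-\mathbf G^\circ X|^2+\tau^2|X|^2\big)\Big).$$
Consequently,
\begin{equation}\label{eq:expand}
\E\prod_j|c_{o_j}(\eta_j)|^2\le\E\Big[\chi(\mathbf G)\;\E\big[\textstyle\prod_lf_l\mid\mathbf G\big]\Big].
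\end{equation}

\emph{Negligible cases.} Let $\Gamma=\mathbf G^{\circ T}\mathbf G^\circ/n$. The Frobenius distance from $\mathbf G^\circ/\sqrt n$ to the matrices with orthonormal columns is $n^{-1/2}$-Lipschitz in $\mathbf G^\circ$. Its mean is at most $\E|\Gamma-I|\le\sqrt{M(M+1)/n}\le1$. Gaussian concentration gives $|\Gamma-I|\le q^5$, except with probability $e^{-q^4n/2}$.

Consider the part of \eqref{eq:expand} where this fails or $\chi\le e^{-d^2/2}$. Its total contribution to \eqref{eq:moment} is at most
$$\big(e^{-q^4n/2}+e^{-d^2/2}\big)e^{(q+2)rn}\le d^{-rn}.$$

\emph{Decoupling the copies.} We show that $|\Gamma-I|\le q^5$ implies
\begin{equation}\label{eq:decouple}
\E\big[\textstyle\prod_lf_l\mid\mathbf G\big]\le e^{7rn}\prod_lh_l(G_l).
\end{equation}
Given $\mathbf G$, the rows of $(Y_l^\circ)_l$ are independent Gaussians with covariance $n\Gamma+\tau^2I$. At most $64q^{12}$ eigenvalues of $\Gamma$ differ from $1$ by more than $1/(8q)$. Let $E_l$ be the span of the $l$-th blocks of their eigenvectors. Put $\Theta_l=n(I+d\,\Pi_{E_l})$ and $\bm\Theta=\bigoplus_l\Theta_l$. Then
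$$\tilde\Gamma=\bm\Theta^{-1/2}(n\Gamma+\tau^2I)\bm\Theta^{-1/2}$$
satisfies
$$d^{-O(1)}I\preceq\tilde\Gamma\preceq\Big(1+\frac1{4q}\Big)I,\qquad |\tilde\Gamma-I|^2\le q^{14}.$$
The upper bound holds because $\bigoplus_lE_l$ contains the exceptional eigenvectors. For the last bound, the block on the orthogonal complement of this space agrees with that of $\Gamma+\tau^2I/n$. The remainder of $\tilde\Gamma-I$ has rank $O(q^{13})$ and bounded norm.

For $\lambda\le1+1/(4q)$, the $q$-th moment under $\N(0,1)$ of the density ratio of $\N(a,\lambda)$ is
$$\frac{\lambda^{-(q-1)/2}}{\sqrt{q-(q-1)\lambda}}\exp\frac{q(q-1)a^2}{2(q-(q-1)\lambda)} .$$
The terms linear in $\lambda-1$ cancel in its logarithm, which is $O\big(q^2((\lambda-1)^2\log(e/\lambda)+a^2)\big)$. Take the product over all coordinates. The density of $(Y_l^\circ)_l$ relative to i.i.d.\ $\N(0,\bm\Theta)$ rows then has $L^q$ norm at most $\exp(Dq^{16}+q^2)\le e^n$.

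Under this reference law the copies are independent. Extend $\Theta_l$ by the variance $d^6$ in the direction $w_l$, and round it upward to the grid of Step 1. The rounding loses at most a factor $2$ in density. By (S1), the reference mean of $f_l$ is at most
$$2\,O(d^3)^De^{m^3}h_l\le e^nh_l .$$
Now apply H\"older's inequality with exponents $q$ and $q/(q-1)$. We have $f_l\le e^n$, and $h_l^{-1/q}\le e^n$ unless $f_l$ vanishes. This gives \eqref{eq:decouple}.

\emph{A small-ball event.} Suppose $\chi>e^{-d^2/2}$ and all $|G_l|\le d$. Multiply the expression defining $\chi$ on the right by an orthonormal basis of the column space of $\bm\eta$. This gives a $2rm\times r$ matrix $W$, with entries of size at most $2\tau^{-2}$, such that $|\mathbf GW|\le d$. Its components along the directions $w_l$ alone have least singular value at least $d^{2.5}$.

Round $W$ to $d^{-2}\mathbb Z$. There are at most $e^n$ possible results $\hat W$, and $|\mathbf G\hat W|\le2d$. Recall that $w_l\perp K_l$. Given all the $G_l\Pi_{K_l}$, the rows of $\mathbf G\hat W$ are therefore independent Gaussians with covariance at least $(d^5/4)I$. So, for fixed $\hat W$, the conditional probability of $|\mathbf G\hat W|\le2d$ is at most $d^{-rn}$.

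This event depends on $G_l$ only through its projection onto $K_l$ plus the column span of the $l$-th block of $\hat W$. That subspace lies in $\mathcal K$ and has dimension at most $\dim K_l+r$. By (S2) and independence,
$$\E\Big[\mathbf 1\{|\mathbf G\hat W|\le2d\}\prod_lh_l\Big]\le e^{2rn}d^{-rn}\prod_l\mu_l .$$
Combine this with \eqref{eq:expand} and \eqref{eq:decouple}. Sum over $\hat W$, divide by $\prod_j\mu_{o_j}$, and sum over the outputs. Since $\sum_o\mu_o\le2$, we obtain \eqref{eq:moment}.

\paragraph{Step 3: few sensitive row directions.}
Fix $Z_*$ with $|Z_*|\le\zeta$, and fix $r\le3q$. Let $\mathcal Z$ be the set of matrices $tZ_*+X+X'$ such that $t\in[0,1]$, $|X|,|X'|\le1$, $X$ has rank at most $q^3$, and $X'$ has at most $m^4$ nonzero entries. It has a $\tau^3$-net of size
$$\exp O\big((q^3(D+m)+m^4)\log d\big)\le e^n.$$
For each system, fix an orthonormal basis of $K^\perp$. Use the standard basis for all marginal systems.

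Cover $\{|\eta|\le\tau^{-2}\}$ by at most $e^n$ unit cubes. Call a cube \emph{heavy} if $\Psi$ has integral at least $e^{-6n}$ over it for some system, some net point and some basis vector $w$. We claim that, with probability at least $1-e^{-rn}$, all heavy centers lie within $d^3$ of a subspace $P$ spanned by fewer than $r$ of them.

Otherwise, take $r$ heavy centers spanning the largest volume. Each is farther than $d^3$ from the span of the others, so their least singular value is at least $d^3/\sqrt r$. Thus \eqref{eq:moment} applies throughout the corresponding cubes. Markov's inequality and a union bound over the $e^{O(rn)}$ choices bound the probability by $e^{O(rn)}d^{-rn}\le e^{-rn}$.

Work on the good event. By Cauchy--Schwarz, the integral of $\sum_o|c_o|$ over the non-heavy cubes is at most $2e^{-2n}$. The Gaussian factor in \eqref{eq:fourier} makes the region outside the cubes negligible.

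Let $u\perp P$ with $|u|\le1$. On heavy cubes $|\eta^Tu|\le2d^3$. For $|s|\le d^{-3}$, replace $e^{is\eta^Tu}$ on these cubes by its Taylor polynomial of degree $d$. This approximates $s\mapsto\tilde\psi_o(Z+suw^T)$ by a polynomial. The errors in the functions and in their derivatives, summed over $o$, are at most $e^{-n}$.

For a polynomial $g$ of degree at most $d$, the Markov and Nikolskii inequalities give
$$|g(0)|+\rho|g'(0)|\le d^5\operatorname{avg}_{|s|\le\rho}|g(s)|.$$
Since $\tilde\psi_o\ge0$, for $d^{-13}\le\rho\le d^{-3}$ we obtain
\begin{equation}\label{eq:grad}
\sum_o|\partial_{uw^T}\tilde\psi_o(Z)|\le\frac{d^6}\rho\operatorname{avg}_{|s|\le\rho}\sum_o\tilde\psi_o(Z+suw^T)+e^{-n/2}.
\end{equation}
This passes from the net to all $Z\in\mathcal Z$. Indeed, on $|\mathsf N|\le d$, a shift of size $\tau^3$ changes the density of $\tau\mathsf N$ by a factor of at most $2$. It changes the gradient of that density by at most the density itself. The region $|\mathsf N|>d$ is negligible.

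Let $\beta=s\,\Pi_{P^\perp}e_iw^T$, where $s\in[-\rho,\rho]$, the coordinate $i$ and the basis vector $w$ are uniform. Expand a direction $X$ with $\Pi_PX=0$ and $X\Pi_K=0$ in these $Dm\le d^2$ directions. Then \eqref{eq:grad} gives
\begin{equation}\label{eq:grad2}
\sum_o|\partial_X\tilde\psi_o(Z)|\le|X|\Big(\frac{d^8}\rho\,\E_\beta\sum_o\tilde\psi_o(Z+\beta)+e^{-n/3}\Big).
\end{equation}

\paragraph{Step 4: summing over labels.}
Call a matrix \emph{simple} if it equals $Z_*$, or if it has norm at most $\zeta$ and rank at most $q^3/4$. Let $Z_0$, $(Z_K)$ and $(Z'_K)$ be simple matrices with the same projection $\Pi_PZ_0$, and suppose $(Z_K-Z_K')\Pi_K=0$. We claim that
\begin{equation}\label{eq:flat}
\sum_K|p_K(Z_K)-p_K(Z_0)|+\sum_{K,o}|\psi_{o,K}(Z_K)-\psi_{o,K}(Z_K')|\le d^{22}\zeta .
\end{equation}
The issue is that different labels are evaluated at different points.

Let $\beta_1,\beta_2,\dots$ be independent copies of $\beta$ for the marginal systems, with $\rho=d^{-3}$. Their law does not depend on the label. Each is a matrix with one nonzero entry minus a matrix with column space in $P$. Put $J=m^4$ and
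$$a_j(K)=\E\,p_K(Z_0+\beta_1+\dots+\beta_j),\qquad\text{so that}\quad\sum_Ka_j(K)\le1 .$$
Let $X$ be such that $Z_0+X$ is a convex combination of $Z_K$ and $Z'_K$, plus at most one rank-one term of norm at most $d^{-13}$ with column space orthogonal to $P$. Then $\Pi_PX=0$ and $|X|\le d^{-12}$. Set
$$b_j=\sup_{t\in[0,1]}\E\,p_K(Z_0+tX+\beta_1+\dots+\beta_j).$$
All these points lie in $\mathcal Z$ for $j\le J$. Integrating \eqref{eq:grad2} along $X$ gives
$$b_j\le a_j(K)+\tfrac12b_{j+1}+e^{-n/3},\qquad b_J\le1 .$$
Hence $b_0$ and $b_1$ are both at most
$$\omega_K=2\sum_{j<J}2^{-j}a_j(K)+2^{2-J}+2e^{-n/3}.$$
This does not depend on $X$, and $\sum_K\omega_K\le5$ because $|\mathcal K|\le e^{m^3}$.

Integrate \eqref{eq:grad2} for the marginal system from $Z_0$ to $Z_K$. The first term of \eqref{eq:flat} for label $K$ is then at most $2\zeta(d^{11}\omega_K+e^{-n/3})$.

Next integrate \eqref{eq:grad2} for the full system from $Z_K$ to $Z_K'$, with $\rho=d^{-13}$. The mass on its right side is an average of values $p_K(Z_0+X)\le\omega_K$. So the second term for label $K$ is at most $2\zeta(d^{21}\omega_K+e^{-n/3})$. Summing over $K$ proves \eqref{eq:flat}.

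\paragraph{Step 5: the procedure.}
Apply Steps 3 and 4 with $r=3q$ (rounded up, which changes no estimate) and $Z_*=0$. Call the resulting subspace $P_0$. It depends only on $A$. For a subspace $P$, write
$$Z^{P,K}=\Pi_PZ+\Pi_{P^\perp}Z\Pi_K.$$
The procedure draws $K$ with probability proportional to $p_K(\Pi_{P_0}Z)$. It then draws $o$ with probability proportional to $\psi_{o,K}(Z^{P_0,K})$. It uses only the permitted information.

For the analysis, apply Steps 3 and 4 again with $Z_*=Z$, obtaining $P_1$. Let $P=P_0+P_1$. The matrices $Z^{P,K}$ and $Z^{P_0,K}$ have rank at most $6q+4q^2$ and norm at most $\zeta$, so they are simple. We use \eqref{eq:flat} three times, summing over labels each time:
\begin{itemize}
\item with $P_1$, to compare $\psi_{o,K}(Z)$ and $\psi_{o,K}(Z^{P,K})$;
\item with $P_0$, to compare $\psi_{o,K}(Z^{P,K})$ and $\psi_{o,K}(Z^{P_0,K})$;
\item with $P_0$, to compare $p_K(Z^{P_0,K})$ and $p_K(\Pi_{P_0}Z)$.
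\end{itemize}
Together with the truncation error, these prove (a).

For (b), treat each of the two functions $F_o$ as a marginal system and take $r=1$. Then $P=\{0\}$ with probability at least $1-e^{-n}$. The bound on the first sum in \eqref{eq:flat} used only marginal systems, and it gives (b).
\end{proof}

\begin{lemma}\label{lem:mask}
Let $\mathcal A$ run on the output of a masking layer with at most $qn/2$ bits. Suppose it makes at most $2qN$ queries, of which at most $q\lceil N/m\rceil$ are tilted. It has a simulator with budgets $(B,\max\{B,d^{2k+6}\})$, at most $qn$ bits and at most $q^4\lceil N/m\rceil$ queries.
\end{lemma}

\begin{proof}
A tilted query $v=(v_1,v_2)$ is answered exactly by $(g,Ag+\delta z)$. Here $g\sim\N(v_1+A^Tv_2,I)$ and $z$ answers the inner tilt $\delta v_2$. This tilt is legal whenever $v$ is.

Cut the plain queries into segments. A segment ends after $m$ steps, or when the program halts or is about to make a tilted query. There are at most $4q\lceil N/m\rceil$ segments.

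For a given starting state and time, the final state and time of a segment are a function of a batch $(G,AG+Z)$. The $m$ columns of $Z$ are i.i.d.\ $\N(0,\delta^2\Sigma')$. Adding $\tau\mathsf N$ to $Z$ changes its law by less than $d^{-k}$. With probability $1-e^{-d}$ we have $|Z|\le\zeta:=\delta d^2$, and $d^{22}\zeta\le d^{-6k}$.

Replace the segment by the procedure of Lemma~\ref{lem:lift}(a). There are at most $e^{qn}$ possible starts. Summing the failure probability $3e^{-3qn}$ over them shows that the expected error per segment is $O(d^{-k})$.

It remains to carry out that procedure with inner queries. We drop the known factor $\delta$. Let $U$ be an orthonormal basis of $P$, with $r$ columns. Put $\Gamma=U^T\Sigma'U$ and $L=d^{k+3}$.

\emph{Rows.} We maintain $\hat\Gamma\succeq\Gamma$, starting from $d^2I$. Query the $r$ tilts $LU\hat\Gamma^{-1/2}e_i$, which are $L^2$-legal. Multiplying the answers by $\hat\Gamma^{-1/2}U^T/L$ estimates $\hat\Gamma^{-1/2}\Gamma\hat\Gamma^{-1/2}$ within $d/L$, except with probability $e^{-d}$. Symmetrizing and adding $(2d/L)I$ gives a new bound satisfying
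$$\Gamma\preceq\hat\Gamma_{\rm new}\preceq\Gamma+(3d/L)\hat\Gamma.$$
After $\lceil\log d\rceil$ repetitions, $\hat\Gamma\preceq(1+4d/L)\Gamma$. Use the seed to draw an $r\times m$ matrix $\Omega$ with i.i.d.\ $\N(0,\hat\Gamma)$ columns. Its law is within $d^{-k}$ of the law of $U^TZ$.

\emph{Columns.} The procedure now chooses $K$, with an orthonormal basis $Q$ of $c$ columns. We need $ZQ$ given $U^TZ=\Omega$. Its columns are independent $\N(0,\Sigma')$ vectors conditioned on $U^TZQ=\Omega Q$.

Draw a matrix $X_0$ of $c+r$ plain answers, and a matrix $X_1$ of answers to the tilts $LU\hat\Gamma^{-1/2}e_i$. Let $W_0$ be $c$ orthonormal columns in the kernel of $U^TX_0$, and put $W_1=(U^TX_1)^{-1}\Omega Q$. Except with probability $e^{-d}$, we have $\|W_1\|\le2d/L<1$. Return
$$X=X_0W_0(I-W_1^TW_1)^{1/2}+X_1W_1 .$$
Then $U^TX=\Omega Q$.

Every answer $x$ equals $\Sigma'U\Gamma^{-1}U^Tx$ plus a centered Gaussian residual that is independent of $U^Tx$. The residuals have the same law for all these queries, since every tilt lies in $P$. The coefficient matrix defining $X$ has orthonormal columns and depends only on the vectors $U^Tx$, on $\Omega$ and on $Q$. Hence $X$ has exactly the required conditional law.

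Each segment uses at most $8q^2$ queries. Storing their answers and the label takes at most $n$ extra bits. The stated bounds follow.
\end{proof}

\subsection{Removing all levels}

Consider a program with only plain queries, at most $m^{k/2}$ steps and at most $p_1q_1^{1/3}$ bits, run on the law of $x_1$. We show that
\begin{equation}\label{eq:indist}
\Pr(\text{output }1\mid\sigma=1)-\Pr(\text{output }1\mid\sigma=d)\to0 .
\end{equation}

Apply Lemmas~\ref{lem:spectral} and~\ref{lem:mask} at levels $1,\dots,k-1$. At each level the current program depends only on matrices from earlier levels, so it is independent of the remaining ones. The simulators do not depend on $\sigma$.

The memory condition is preserved, since $q_jn_j\le p_{j+1}q_{j+1}^{1/3}$. The budget stays below $d^{3k+7}\le d^{10k}$. The number of steps satisfies $N_{j+1}\le q_j^4\lceil N_j/m\rceil$, and $2q_j^4\le\sqrt m$. By induction, $N_j\le m^{(k-j+1)/2}$.

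At level $k$ there are at most $\sqrt m$ steps. The last assertion of Lemma~\ref{lem:spectral} gives a program with at most $m$ queries, all plain. Its output is a single bit computed from one batch. By Lemma~\ref{lem:lift}(b), for both values of $\sigma$ the law of that bit is within $o(1)$ of its law at $Z=0$. This proves \eqref{eq:indist}.

Now take a learner as in Theorem~\ref{thm:lower}. First suppose $|h|\le1$ and $\E h(\xi)=0$. Build a program that draws each $\xi$ from its seed and forms $\phi=x_1+\delta^{2k}\xi e$. It feeds transitions to the learner, storing one sample while it waits for the second. When the learner has produced $f$, the program forms two more pairs $(\phi_1,\xi_1)$ and $(\phi_2,\xi_2)$. It outputs $1$ with probability
$$\tfrac12\big(1+f(\phi_1)h(\xi_1)f(\phi_2)h(\xi_2)\big).$$
This program meets the bounds on steps and memory above. Its probability of outputting $1$ is
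$$\tfrac12+\tfrac12\,\E\big[\operatorname{Cov}(f(\phi),h(\xi))^2\big]+o(1).$$

When $\sigma=d$, the signal $\xi$ is added to Gaussian noise of standard deviation $d$. The law of $(\phi,\xi)$ is then within $O(1/d)$ of a product law, so this probability is $\frac12+o(1)$. By \eqref{eq:indist}, the same holds when $\sigma=1$. Thus the covariance tends to zero in mean square. Scaling, centering and approximation in $L^2$ extend the conclusion to every square-integrable $h$. \qed

\section{Proof of Corollary \ref{cor:rl}}\label{app:cor}

For the first claim, let $[x]_M$ denote clipping to $[-M,M]$. Theorem~\ref{thm:lower} gives $\E([\hat V]_MV)=\operatorname{Cov}([\hat V]_M,\xi)\to0$ in probability. Therefore
$$\|\hat V-V\|\ge\big\|[\hat V]_M-[V]_M\big\|\ge\frac{\E([V]_MV)}{\|V\|}-o(1).$$
Since $V\sim\N(0,1/2)$ for every $d$, we may let $M\to\infty$.

For the second claim, the return after the first step is an independent Gaussian whose law does not depend on $d$. So $F(\phi,z)=\E[h_z(\xi)\mid\phi]$ for a fixed function $h_z$ with values in $[0,1]$. It follows that
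$$\|\hat F(\cdot,z)-F(\cdot,z)\|^2\ge\operatorname{Var}F(\phi,z)-2\operatorname{Cov}\big(\hat F(\phi,z),h_z(\xi)\big).$$
The covariance is bounded and tends to zero in mean for each $z$. Integrate over a bounded interval, apply dominated convergence, and enlarge the interval.

For the third claim, let $f(\phi)$ be the mean action of the policy. Its expected return is $\E[f(\phi)\xi]/(1-\gamma)$, which tends to zero. The optimum is $\E|V|/(1-\gamma)$, and $\E|V|=1/\sqrt\pi$. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\paragraph{The preconditioner.}
We show by induction that $\frac12I\preceq B_jC_jB_j^T\preceq2I$. This is clear for $j=0$. Since $C_j/\Gamma\preceq C_{j+1}\preceq C_j$, the spectrum of $M_j$ lies in $[1/(2\Gamma),2]$. Also $\|\hat M_j-M_j\|\le dh$, so $0.9M_j\preceq\hat M_j\preceq1.1M_j$.

Rounding changes the inverse Cholesky factor by at most $1/100$ in norm. The singular values of $R_jM_j^{1/2}$ therefore lie in $[0.9,1.1]$, which completes the induction. As $\Gamma^{-k}\le d^{-\alpha}$, we obtain
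$$\tfrac14I\preceq B_kCB_k^T\preceq2I .$$

\paragraph{Reading an entry of $\hat M_j$.}
The shift $u_j$ is independent of $M_j$. With probability $1-O(k/d)$, no entry of any $M_j/h+u_j$ is within $d^{-3}$ of an integer. On this event, every estimate of an entry of $M_j$ with error below $hd^{-3}$ rounds to the same value.

To estimate entry $(a,b)$, first compute $v=B_j^Te_a$ and $v'=B_j^Te_b$. This uses at most $2kd^2$ entries of $R_0,\dots,R_{j-1}$. The entry equals
$$\E[(v^T\phi)(v'^T\phi)]+\Gamma^{-j-1}v^Tv'.$$
The random product has variance at most $4d$ by Assumption~\ref{ass}. A median of $d$ sample means, each using $d^{O(k)}$ samples, achieves the required accuracy except with probability $e^{-\Omega(d)}$.

\paragraph{Reading an entry of $R_j$.}
For $b\le a$, entry $(a,b)$ of the inverse Cholesky factor is a cofactor of the leading $a\times a$ block, divided by $\sqrt{\Delta_{a-1}\Delta_a}$. Here $\Delta_a$ is the leading principal minor. After scaling by $h$, these are determinants of integer matrices, and each has $O_\alpha(d\log d)$ bits.

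Compute them modulo $O_\alpha(d)$ primes between $d$ and $d^3$, and combine the results by Chinese remaindering. Modulo one prime, Newton's identities give the determinant from the traces of the first $d$ powers. These traces can be computed by matrix-vector products using $O(d)$ field elements. Thus one entry of $R_j$ takes at most $d^6$ reads of $\hat M_j$ and $O_\alpha(d\log d)$ additional bits.

The recursion has depth $k$, and each stage makes at most $d^9$ calls to earlier stages. So multiplying a vector by $B_k$ or $B_k^T$ takes $d^{O(k)}$ samples, with an absolute constant in the exponent. It uses $O_\alpha(d\log d)$ bits. A union bound shows that polynomially many such multiplications all succeed with probability $1-o(1)$.

\paragraph{The TD iteration.}
For $\theta=B_k^T\omega$, let $f(\omega)=\frac12|\E[\Delta_\theta x]|^2$. This function is convex, and $J(\theta)\le8f(\omega)$. It vanishes at $\omega^*=B_k^{-T}\theta^*$, and $|\omega^*|^2\le4\theta^{*T}C\theta^*\le4d$.

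The two triples in an update are independent, so the update direction is an unbiased estimate of $-\nabla f$. By Assumption~\ref{ass}, its second moment on the ball is at most $d^{O(1)}$, independently of $\alpha$. The standard bound for projected stochastic gradient descent gives $\E f(\bar\omega)\le1/(200d)$ after $d^{O(1)}$ updates, with a suitable inverse-polynomial step size. Markov's inequality gives $J(\hat\theta)\le1/d$ with probability at least $0.96$.

All matrices involved have polynomially bounded norms. Storing the triples, iterates and sample means with $O_\alpha(\log d)$ bits per number therefore makes rounding errors and overflow probabilities smaller than any required inverse polynomial. The total number of transitions is $d^{O(k)}=d^{O(\sqrt\alpha)}$. \qed

\end{document}
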